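\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\FEWA}{\textsc{FEWA}}
\newcommand{\RAW}{\textsc{RAW-UCB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\bmu}{\overline{\mu}}

\title{Rotting bandits without favorable events:\\ a short proof of the regret bound of \FEWA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In rotting bandits, the mean reward of an arm can only go down when the arm is played. \citet{seznec2019} showed that their algorithm \FEWA{} has expected regret at most $13\sigma(\sqrt{KT}+K)\sqrt{\log T}+2KL$ for $K$ arms, $T$ rounds, noise level $\sigma$, and a decay of at most $L$ per pull. The existing analyses count the pulls made in excess of an oracle and separate them according to whether the confidence intervals held at the time. We give a short, self-contained proof that does neither. We bound the regret by the total shortfall of the pulls below a single level. We then control the shortfall of each arm by looking only at its last pull, using an inequality that holds on every sample path. The proof keeps the algorithm, its tuning, and the constant $13$, and it reduces $2KL$ to $(K-1)L$. The problem-dependent bound follows from the same two lemmas.
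\end{abstract}

\section{Introduction}

A stochastic bandit algorithm relies on old rewards being informative about future ones. This fails when an action wears out with use, as when a user tires of a repeated recommendation. The \emph{rested rotting} model captures this effect by letting the mean of each arm be an unknown non-increasing function of its number of pulls. \citet{heidari2016} solved the noiseless case, where the regret does not grow with the horizon. \citet{levine2017} allowed noise and obtained regret $\widetilde{\mathcal O}(K^{1/3}T^{2/3})$ with a sliding window of fixed length. \citet{seznec2019} then introduced \emph{filtering on expanding window average} (\FEWA) and proved regret $\widetilde{\mathcal O}(\sqrt{KT})$, which is the rate of stationary bandits. Later, \citet{seznec2020} proposed a simpler index policy, \RAW, together with an analysis that covers both algorithms, and \citet{genalti2024} studied \RAW{} in a graph-triggered model. The proofs of \citet{seznec2019} and \citet[App.~F]{seznec2020} are the closest to ours. Both bound the cost of the \emph{overpulls}, the pulls that an oracle does not make, on \emph{favorable events} where all the estimates are accurate.

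In this paper, we prove the main theorem of \citet{seznec2019} without overpulls and without favorable events. The key observation is that the filter of \FEWA{} remains reliable when its confidence intervals fail: its guarantee worsens by at most the total amount by which they fail. We can therefore apply the guarantee at the last pull of each arm, whatever the noise did in that round. This gives a regret bound on every sample path with a single random term, whose expectation is at most $\sigma/2$.

\section{Preliminaries}

At round $t$, the agent pulls an arm $i(t)\in\cK\triangleq\{1,\dots,K\}$, chosen from the history $\mathcal H_t$ of the earlier rounds. Let $N_{i,t}$ count the pulls of arm $i$ before round $t$. The reward is $\mu_{i(t)}(N_{i(t),t})+\varepsilon_t$, where the noise is $\sigma^2$-sub-Gaussian given the past,\footnote{The corresponding display of \citet{seznec2019} omits the conditioning and the square on $\sigma$. We use the standard reading, on which their Hoeffding bound (Prop.~4) relies.}
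\[
\E\big[e^{\theta\varepsilon_t}\,\big|\,\mathcal H_t\big]\le e^{\theta^2\sigma^2/2}\qquad\text{for all }\theta\in\mathbb R.
\]

\begin{assumption}\label{asm}
For every arm $i$ and every $n\ge0$, we have $0\le\mu_i(n)-\mu_i(n+1)\le L$ and $\mu_i(0)\in[0,L]$.
\end{assumption}

\paragraph{The learning problem}
Fix a horizon $T$, unknown to the agent, and let $N_i\triangleq N_{i,T+1}$ be the final number of pulls of arm $i$. The sum of the means collected by a policy depends only on these counts. The regret against the best policy that knows the means is therefore
\begin{equation}\label{eq:regret}
R_T\triangleq\max_{n_1+\dots+n_K=T}\ \sum_{i}\sum_{n<n_i}\mu_i(n)\;-\;\sum_i\sum_{n<N_i}\mu_i(n),
\end{equation}
where $n$ and the $n_i$ are non-negative integers. We write $x_+\triangleq\max(x,0)$.

\paragraph{Known regret bounds}
Two results serve as benchmarks and are not used in the proofs. With constant means and $T\ge K\ge2$, every policy has worst-case regret $\Omega(\sigma\sqrt{KT})$ \citep{auer2002}. With $\sigma=0$, playing the arm with the best latest reward has regret at most $(K-1)L$, and this order is optimal \citep{heidari2016}.

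\section{The \FEWA{} algorithm}\label{sec:algo}

For $1\le h\le N_{i,t}$, let $\hmu^h_{i,t}$ be the average of the last $h$ rewards of arm $i$ before round $t$. The matching average of means and the confidence radius for $\delta_t=t^{-5}$ are
\[
\bmu^h_{i,t}\triangleq\frac1h\sum_{s=1}^h\mu_i(N_{i,t}-s),
\qquad
c_t(h)\triangleq\sqrt{\frac{2\sigma^2\log(1/\delta_t)}{h}}=\sigma\sqrt{\frac{10\log t}{h}}.
\]
Older means are larger, so $\bmu^h_{i,t}$ is non-decreasing in $h$.

\FEWA{} spends the first $K$ rounds pulling each arm once. In each round $t>K$, it sets $\cK_1\triangleq\cK$ and computes, for $h=1,2,\dots$,
\begin{equation}\label{eq:filter}
\cK_{h+1}\triangleq\Big\{i\in\cK_h:\ \hmu^h_{i,t}\ge\max_{j\in\cK_h}\hmu^h_{j,t}-2c_t(h)\Big\}.
\end{equation}
As soon as $\cK_{h+1}$ contains an arm with $N_{i,t}=h$, it pulls such an arm.\footnote{This is the rule that \citet{seznec2019} analyze (see the proof of their Cor.~1). The test in their pseudocode is shifted by one. App.~\ref{app:variants} proves their bound for the shifted test as well.} If the filter of window $h$ is reached, then every arm of $\cK_h$ has at least $h$ samples. The empirical leader always passes the filter. Hence the procedure is well defined, and it stops.

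\section{Regret analysis}

We state the problem-independent bound, prove it in full in Sect.~\ref{sec:proof}, and turn to the problem-dependent bound in Sect.~\ref{sec:dep}. Throughout,
\[
B\triangleq4\sigma\sqrt{10\log T}\le13\sigma\sqrt{\log T},
\qquad\text{so that}\qquad 4c_t(h)\le B/\sqrt h\quad\text{for }t\le T.
\]

\begin{theorem}\label{thm:main}
Under Asm.~\ref{asm}, for every horizon $T\ge1$, \FEWA{} with $\delta_t=t^{-5}$ satisfies
\[
\E[R_T]\le13\sigma\big(\sqrt{KT}+K\big)\sqrt{\log T}+(K-1)L.
\]
\end{theorem}

\paragraph{Comparison to \citet{seznec2019}}
Their Thm.~1 is the same statement with $2KL$ as the last term. Their proof establishes a filter guarantee on a favorable event and matches overpulls with underpulls. It then splits the overpulls by the event in force when each was made (Lem.~2), goes back to the last favorable overpull of each arm (Lem.~3), and charges $Lt$ to every unfavorable round $t$ (Lem.~4). The matching, the splitting, the search for a favorable pull, and the worst-case charge all disappear here. We keep two of their ideas. Our Lem.~\ref{lem:filter} is an unconditional version of their Lem.~1, and we pay for the final pull of an arm as they do, with the window $h=1$ and one decay step.

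\paragraph{Comparison to \citet{seznec2020}}
\RAW{} has a simpler one-round guarantee because it is a different algorithm. The passage from that guarantee to the regret still goes through favorable events and overpulls. This passage is what we replace, and our argument applies to \RAW{} too (App.~\ref{app:variants}).

\paragraph{Comparison to the noiseless case}
In our proof, inaccurate estimates cost a multiple of $\sigma$ and nothing in $L$. For $\sigma=0$, Thm.~\ref{thm:main} thus gives exactly the bound $(K-1)L$ of \citet{heidari2016}. The coefficient cannot be lowered for \FEWA: if $\mu_1\equiv L$ and all the other means are $0$, the first $K$ rounds already cost $(K-1)L$.

\paragraph{Other tools}
Integrating the deviation beyond a confidence bound is a known device in stationary bandits; see \citet{bubeck2013}, who build on \citet{audibert2009} and \citet{russo2014}. Inequality~\eqref{eq:shortfall} below is an instance of the standard dual bound on the sum of the $T$ largest numbers in a list \citep[e.g.,][]{ogryczak2003}. We prove both in the form that we need.

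\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We measure by how much the confidence intervals fail. For $t>K$, define the \emph{excess} of a window, of a round, and of the whole run by
\[
z_t(h)\triangleq\sum_{j:\,N_{j,t}\ge h}\Big(\big|\hmu^h_{j,t}-\bmu^h_{j,t}\big|-c_t(h)\Big)_+,
\qquad
Z_t\triangleq\sum_{h\ge1}z_t(h),
\qquad
W\triangleq\sum_{t=K+1}^TtZ_t.
\]
The next lemma is the only probabilistic step.

\begin{lemma}\label{lem:excess}
For any policy, $\E[W]\le\min(\sigma,B)/2$.
\end{lemma}

\begin{proof}
If $\sigma=0$ or $T=1$, then $W=0$. Otherwise $0<\sigma\le B$. Fix $t>K$, an arm $j$, and $1\le h\le n<t$, and let
\[
X\triangleq\frac1h\sum_{s<t}\varepsilon_s\,\mathbb I\{i(s)=j,\ n-h\le N_{j,s}<n\}.
\]
This equals $\hmu^h_{j,t}-\bmu^h_{j,t}$ when $N_{j,t}=n$. The indicators are predictable and at most $h$ of them equal $1$, so $\E[e^{\theta X}]\le e^{\theta^2\sigma^2/(2h)}$ and hence $\mathbb P(|X|>u)\le2e^{-hu^2/(2\sigma^2)}$. With $c=c_t(h)$ and $t\ge2$,
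\[
\E\big[(|X|-c)_+\big]\le\int_c^\infty\frac uc\cdot2e^{-hu^2/(2\sigma^2)}\,du
=\frac{2\sigma\,t^{-5}}{\sqrt{10h\log t}}\le\sigma t^{-5}.
\]
Summing over the at most $Kt^2/2$ triples $(j,n,h)$ gives $\E[Z_t]\le K\sigma/(2t^3)$. Therefore $\E[W]\le\frac{K\sigma}2\sum_{t>K}t^{-2}\le\sigma/2$.
\end{proof}

\paragraph{The filter on an arbitrary sample path}
Fix a run of \FEWA. Our reference level is the best mean still available at the end,
\[
\lambda\triangleq\max_i\mu_i(N_i)\le L,\qquad\text{attained by an arm }i^\circ.
\]

\begin{lemma}\label{lem:filter}
If \FEWA{} pulls arm $i$ at a round $t$ with $K<t\le T$, then for all $1\le h\le N_{i,t}$,
\[
\lambda-\bmu^h_{i,t}\le B/\sqrt h+Z_t.
\]
\end{lemma}

\begin{proof}
We omit the index $t$. For $g\le h$ and $j,k\in\cK_g$, the definition of $z(g)$ gives
\begin{equation}\label{eq:pair}
\bmu^g_k-\bmu^g_j\ \ge\ \hmu^g_k-\hmu^g_j-2c(g)-z(g).
\end{equation}
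We follow a witness $j_g\in\cK_g$ through the filters, starting from $j_1\triangleq i^\circ$, for which $\bmu^1_{j_1}\ge\lambda$. Let $g<h$. If $j_g$ passes the filter of window $g$, we keep it. Otherwise we replace it with the empirical leader of $\cK_g$, which passes the filter and leads $j_g$ by more than $2c(g)$, so that \eqref{eq:pair} applies. In both cases,
\[
\bmu^{g+1}_{j_{g+1}}\ \ge\ \bmu^g_{j_{g+1}}\ \ge\ \bmu^g_{j_g}-z(g).
\]
Thus $\bmu^h_{j_h}\ge\lambda-\sum_{g<h}z(g)$. Arm $i$ passes the filter of window $h$, so $\hmu^h_i-\hmu^h_{j_h}\ge-2c(h)$. By \eqref{eq:pair} again, $\bmu^h_i\ge\bmu^h_{j_h}-4c(h)-z(h)\ge\lambda-4c(h)-Z$.
\end{proof}

\paragraph{From the regret to the shortfall}
Both double sums in \eqref{eq:regret} have $T$ terms, so we may subtract $\lambda$ from every mean. The first sum is then at most $\sum_i\sum_{n\ge0}(\mu_i(n)-\lambda)_+$, in which the terms with $n\ge N_i$ vanish. Since $x_+-x=(-x)_+$, we get
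\begin{equation}\label{eq:shortfall}
R_T\le\sum_iD_i,\qquad\text{where}\quad D_i\triangleq\sum_{n<N_i}\big(\lambda-\mu_i(n)\big)_+.
\end{equation}

\paragraph{The last pull of each arm}
We have $D_{i^\circ}=0$. If $N_i\le1$, then $D_i\le L$, because $\lambda\le L$ and $\mu_i(0)\ge0$. For any other arm $i$, let $t>K$ be the round of its last pull. Among its earlier pulls, those with mean below $\lambda$ are the $h$ most recent ones, for some $0\le h<N_i$. They add nothing to $D_i$ if $h=0$. Otherwise, by Lem.~\ref{lem:filter}, they add
\begin{equation}\label{eq:earlier}
h\big(\lambda-\bmu^h_{i,t}\big)\le B\sqrt h+hZ_t.
\end{equation}
The mean of the last pull is at most $L$ below that of the previous one, so Lem.~\ref{lem:filter} with window $1$ gives
\begin{equation}\label{eq:last}
\lambda-\mu_i(N_i-1)\le\lambda-\bmu^1_{i,t}+L\le B+Z_t+L.
\end{equation}
As $h+1\le N_i\le t$, we obtain $D_i\le B\sqrt{N_i}+B+L+tZ_t$. Different arms have different last rounds, and $\sum_i\sqrt{N_i}\le\sqrt{KT}$ by Cauchy--Schwarz. Summing over $i\ne i^\circ$ shows that, on every sample path,
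\begin{equation}\label{eq:pathwise}
R_T\le B\sqrt{KT}+(K-1)(B+L)+W.
\end{equation}
By Lem.~\ref{lem:excess}, $\E[R_T]\le B(\sqrt{KT}+K)+(K-1)L$, which proves Thm.~\ref{thm:main}.\qed

\subsection{Problem-dependent bound}\label{sec:dep}

The same lemmas give the logarithmic bound of \citet{seznec2019}. An optimal allocation is now needed, since the gaps are defined in terms of it. Let $(N_i^\star)_i$ attain the maximum in \eqref{eq:regret} and, for $h\ge1$, let
\[
\mu^-\triangleq\min_{j:\,N_j^\star\ge1}\mu_j(N_j^\star-1),
\qquad
\Delta_{i,h}\triangleq\mu^--\frac1h\sum_{s=0}^{h-1}\mu_i(N_i^\star+s).
\]
The gap $\Delta_{i,h}$ is non-negative by optimality, and it is non-decreasing in $h$.

\begin{theorem}\label{thm:dep}
In the setting of Thm.~\ref{thm:main}, let $H_1,\dots,H_K\ge1$ be any integers with $\Delta_{i,H_i}>0$ and $(H_i-1)\Delta_{i,H_i}^2\le B^2$. Then
\[
\E[R_T]\le\sum_{i\in\cK}\left(\frac{B^2}{\Delta_{i,H_i}}+B+L\right).
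\]
\end{theorem}

The proof is in App.~\ref{app:dep}. In the notation of \citet{seznec2019}, $B^2=C_5\log T$, and the choice $H_i=h^+_{i,T}-1$ is admissible whenever their bound is defined and finite. It yields their Thm.~2 with $L$ in place of $2L$.

\section{Conclusion}

The $\widetilde{\mathcal O}(\sqrt{KT})$ regret of \FEWA{} follows from one tail integral and one deterministic property of the filter, used in one round per arm. Keeping the size of the estimation errors inside that property removes the need to distinguish good rounds from bad ones. It also shows that the bound $L$ has to be paid only once for each of $K-1$ arms.

\appendix

\section{Proof of the problem-dependent bound}\label{app:dep}

\begin{proof}[Proof of Thm.~\ref{thm:dep}]
Subtract $\lambda$ from every mean in \eqref{eq:regret} and cancel the common terms. Since $\mu_i(n)\le\lambda$ for $n\ge N_i$, we get the decomposition of \citet{seznec2019},
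\[
R_T\le\sum_{i:\,N_i>N_i^\star}\ \sum_{n=N_i^\star}^{N_i-1}\big(\lambda-\mu_i(n)\big).
\]
Fix an arm with $N_i>N_i^\star$. Some other arm $j$ has $N_j<N_j^\star$. Hence the outer sum has at most $K-1$ terms, and $\lambda\ge\mu_j(N_j)\ge\mu^-$.

If $N_i=1$, the inner sum is at most $L$. Otherwise, let $t>K$ be the round of the last pull of $i$, and let $h\triangleq N_i-N_i^\star-1$. The last term of the inner sum is bounded by \eqref{eq:last}. If $h\ge1$, the other terms add up to $hy$, where $y\triangleq\lambda-\bmu^h_{i,t}\ge\Delta_{i,h}$, and Lem.~\ref{lem:filter} gives $hy\le B\sqrt h+hZ_t$. There are two cases.
\begin{itemize}
\item If $h<H_i$, then $B\sqrt h\le B\sqrt{H_i-1}\le B^2/\Delta_{i,H_i}$.
\item If $h\ge H_i$, then $y\ge\Delta_{i,H_i}>0$. From $B\sqrt h\le hy/2+B^2/(2y)$ we get $hy\le B^2/y+2hZ_t$.
\end{itemize}
Either way, $hy\le B^2/\Delta_{i,H_i}+2hZ_t$, so the inner sum is at most $B^2/\Delta_{i,H_i}+B+L+2tZ_t$. The terms $2tZ_t$ add up to at most $2W$ over the arms, and $2\E[W]\le B$ by Lem.~\ref{lem:excess}. Together with at most $K-1$ other copies of $B$, this gives the claim.
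\end{proof}

\section{Variants of the algorithm}\label{app:variants}

\paragraph{The shifted stopping test}
The pseudocode of \citet{seznec2019} increments $h$ before it tests $N_{i,t}=h$. Read literally, it is undefined at round $K+1$, when all arms have one sample. It becomes well defined if it stops once $\cK_{h+1}$ contains an arm with $N_{i,t}\le h+1$, and then pulls the least pulled arm of $\cK_{h+1}$.

Under this rule, the pulled arm has passed all the windows $h\le\max(1,N_{i,t}-1)$, and the proof of Lem.~\ref{lem:filter} applies to these windows. The only step of Sect.~\ref{sec:proof} that is affected is \eqref{eq:earlier} with $h=N_{i,t}\ge2$. In that case, we use the window $h-1$ and bound the remaining term by $\lambda-\mu_i(0)\le L$. This adds at most $(K-1)L$ to \eqref{eq:pathwise}. Thm.~\ref{thm:main} thus holds for this rule with last term $2(K-1)L\le2KL$.

\paragraph{\RAW}
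After one pull of each arm, \RAW{} with $\alpha=5$ \citep{seznec2020} pulls an arm $i$ that maximizes $\min_{h\le N_{i,t}}\big(\hmu^h_{i,t}+c_t(h)\big)$. Suppose that $i\ne i^\circ$, and let $g$ attain this minimum for arm $i^\circ$. For every $h\le N_{i,t}$ we have $\hmu^h_{i,t}+c_t(h)\ge\hmu^g_{i^\circ,t}+c_t(g)$, and therefore
\[
\bmu^h_{i,t}+2c_t(h)+Z_t\ \ge\ \bmu^g_{i^\circ,t}\ \ge\ \lambda.
\]
For $i=i^\circ$ we have $\bmu^h_{i,t}\ge\lambda$ directly. So Lem.~\ref{lem:filter} holds with $B/2$ in place of $B$, and the rest of Sect.~\ref{sec:proof} gives $\E[R_T]\le\frac B2(\sqrt{KT}+K)+(K-1)L$.

\end{document}
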